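\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The cost of learning the graph before the strata in stratified graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convenient way to learn a stratified graphical model is to select an ordinary graph first and its strata afterwards. It has been asserted that, for large samples, the optimal graph is also the underlying graph of the optimal stratified graph, in which case nothing would be lost. We show that this fails already for five binary variables, and we determine the worst possible loss. If the data have a decomposable dependence graph, the optimal stratified graph arises by merging disjoint pairs of adjacent cliques. It can therefore be found through a maximum-weight matching in a junction tree. Without the merges, the number of parameters grows by a factor whose supremum is exactly $(2^{\sigma+1}-2)/(2^{\sigma}+3)$ when separators have at most $\sigma\geq3$ nodes, and is $1$ when $\sigma\leq2$. For arbitrary positive distributions on $d$ variables the worst factor is $d/2+O(\log d)$. As a consequence, a predictive classifier can be close to random guessing when the graph is learned first, and close to perfect when graph and strata are learned together.
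\end{abstract}

\section{Introduction}

Graphical models are a standard description of the dependence between features in a generative classifier, but their number of parameters grows exponentially with the clique size. Context-specific independence reduces this number by letting a dependence vanish for some outcomes of the conditioning variables \citep{Boutilier96,Corander03}. In the undirected setting, \citet{NymanSGM} introduced decomposable stratified graphical models, whose marginal likelihood has a closed form. \citet{NymanClass} built predictive classifiers from these models and reported better accuracy than with ordinary graphical models.

The space of stratified graphs is very large. The joint search of \citet{NymanSGM} runs a search for strata inside a search over graphs. For their largest dataset, \citet{NymanClass} instead selected an ordinary graph and then searched for strata on that graph alone, while noting that the result need not be a global optimum. We call this the \emph{graph-first search}. In their Appendix C they state, without proof, that the graphical model and the stratified graphical model maximizing the marginal likelihood have the same underlying graph in the large-sample limit. This would make the graph-first search asymptotically exact.

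The same shortcut is used for directed models, where a learned Bayesian network is refined into a staged tree \citep{Barclay13,Leonelli22,Leonelli24}. \citet{Leonelli22} point out that the first stage may miss some dependencies, and suggest adding edges. Earlier, \citet{Friedman96} observed in experiments that learning with local structure favors denser networks; see also \citet{Chickering97}. We know of no earlier bound on what a graph-first search loses when data are unlimited and both stages are solved exactly.

Here we answer this question for decomposable stratified graphs. The two optimal graphs can differ, for two reasons. First, a stratum may not be placed in a separator, so it can pay to give up a true conditional independence in order to remove a separator. We show that this effect costs less than a factor of two, find its exact size, and give a modified search that removes it. Second, a non-decomposable dependence graph must be triangulated, and the cheapest triangulation may leave almost no room for strata. The loss can then reach about half the number of variables, and no more.

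Section 2 defines the models and Section 3 describes their selection by marginal likelihood. The main theorems are stated in Section 4, and Section 5 gives the examples showing that they are sharp. Section 6 converts the parameter counts into classification success rates. A discussion follows, and the remaining proofs are collected in the appendices.

\section{Stratified graphical models}

Let $\Delta$ be a set of $d$ nodes, each associated with a binary variable. We use standard facts about decomposable (chordal) graphs from \citet{Lauritzen96}. A \emph{clique} is a maximal complete set. The cliques of a decomposable graph can be arranged in a \emph{junction tree}, in which the cliques containing any given node form a subtree. The intersections of adjacent cliques are the \emph{separators}, which may be empty. We call an edge \emph{private} if it lies in exactly one clique, or equivalently in no separator.

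\begin{definition}[Decomposable SG; \citealp{NymanSGM}]
A decomposable stratified graph (SG) is a pair $(H,L)$ with $H$ decomposable. To each private edge $\{u,v\}$, with clique $C$, the collection $L$ assigns a set of outcomes of $X_{C\setminus\{u,v\}}$, called its stratum. The edge is stratified if this set is non-empty. The stratified edges of each clique must have a common node, called the hub. The model $\mathcal M(H,L)$ consists of the positive distributions that are Markov with respect to $H$ and satisfy $X_u\perp X_v\mid X_{C\setminus\{u,v\}}=z$ for every $z$ in the stratum of $\{u,v\}$.
\end{definition}

All SGs below are decomposable. If several nodes qualify as hub, we take the first. We allow $C=\{u,v\}$, in which case a stratum amounts to deleting the edge.

Write $x^A=\prod_{u\in A}x_u$ and $\partial_uf=f|_{x_u=1}-f|_{x_u=0}$. If a positive distribution $r$ is Markov with respect to $H$ and $\{u,v\}$ is private, then $\partial_u\partial_v\log r$ is the log odds ratio of $X_u$ and $X_v$ given $X_{C\setminus\{u,v\}}$. Hence $r\in\mathcal M(H,L)$ exactly when $\log r$ lies in the linear space
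\[
\mathcal F(H,L)=\Big\{f=\sum_{A\text{ complete in }H}\phi_Ax^A:\ \partial_u\partial_vf=0\text{ on the stratum of each edge }\{u,v\}\Big\},
\]
as in \citet{NymanLog}. We call the SG \emph{regular} if no edge $\{u,v\}$ of $H$ has $\partial_u\partial_vf\equiv0$ for all $f\in\mathcal F(H,L)$. This excludes edges that the strata cancel completely, as does the maximal regularity of \citet{NymanSGM}.

Let $C$ be a clique with hub $v$. Join two outcomes of $X_{C\setminus\{v\}}$ if they differ in a single coordinate $u$ and their common part lies in the stratum of $\{u,v\}$. The connected components are the \emph{groups} of $C$, and $q_C$ is their number. The strata of $C$ require precisely that
\begin{equation}\label{eq:g}
g_C=\sum_{A:\ v\in A\subseteq C}\phi_A\,x^{A\setminus\{v\}}
\end{equation}
be constant on each group. These constraints have rank $2^{|C|-1}-q_C$. They involve only those $\phi_A$ for which $A$ contains a stratified edge of $C$, so different cliques constrain different coefficients. With $c(H)$ denoting the number of non-empty complete sets of $H$, the dimension of the model is therefore
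\begin{equation}\label{eq:dim}
\dim(H,L)=c(H)-\sum_C\big(2^{|C|-1}-q_C\big).
\end{equation}
Root a junction tree and let $R_C$ be the separator between $C$ and its parent, with $R_C=\emptyset$ at the root. Then $c(H)=\sum_C\gamma_C$ and $\dim(H,L)=\sum_C\delta_C$, where
\begin{equation}\label{eq:inc}
\gamma_C=2^{|C|}-2^{|R_C|},\qquad \delta_C=2^{|C|-1}-2^{|R_C|}+q_C>0.
\end{equation}

\section{Selecting a stratified graph by marginal likelihood}

Let $\mathbf X$ consist of $m$ observations, of which $m(E)$ fall in the event $E\subseteq\{0,1\}^\Delta$. Fix an equivalent sample size $N>0$ and put $\alpha(E)=N|E|/2^d$. For a statistic $t$, let $\Lambda(t)$ be the product of $\Gamma(m(E)+\alpha(E))/\Gamma(\alpha(E))$ over the level sets $E$ of $t$. Let $l_C$ denote the group of an outcome in a clique $C$ with hub $v$. The marginal likelihood of \citet{NymanClass} can then be written as
\begin{equation}\label{eq:ML}
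P(\mathbf X\mid H,L)=\frac{\prod_CP_C}{\prod_SP_S},\qquad
P_C=\frac{\Lambda(x_{C\setminus\{v\}})}{\Lambda(x_\emptyset)}\,\frac{\Lambda(l_C,x_v)}{\Lambda(l_C)},\qquad
P_S=\frac{\Lambda(x_S)}{\Lambda(x_\emptyset)},
\end{equation}
with products over the cliques and separators of a junction tree. The \emph{joint search} maximizes \eqref{eq:ML} over all regular SGs. The \emph{graph-first search} maximizes it over decomposable graphs without strata, and then over the strata of the selected graph.

Let $p$ be a positive distribution. Its \emph{dependence graph} $G_p$ joins $u$ and $v$ when $\partial_u\partial_v\log p\not\equiv0$. An SG is \emph{true} if its model contains $p$. The next lemma is the usual consistency property of Bayesian model selection \citep{Schwarz78,Haughton88}, in the form needed here.

\begin{lemma}\label{lem:sel}
Let the observations be independent with law $p_m$, where $p_m\to p$ and $p_m$ belongs to exactly the same models as $p$. Fix a family of SGs that has a true member.
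\begin{enumerate}
\item[(a)] There is $\varepsilon>0$ such that, for large $m$, every maximizer of \eqref{eq:ML} in the family is true whenever the empirical distribution is within $\varepsilon$ of $p$.
\item[(b)] With probability tending to one, every maximizer has the smallest dimension among the true members.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{definition}[Optimal structures]
An optimal SG is a true SG of smallest dimension, and $D=D(p)$ is this dimension. An optimal graph is a decomposable graph $G\supseteq G_p$ that minimizes $c(G)$. For such a graph, $D_G=D_G(p)$ is the smallest dimension of a true SG with underlying graph $G$.
\end{definition}

Our main tool removes unnecessary edges from an SG. The decomposability assertion in part (a) is due to \citet{Frydenberg89}.

\begin{lemma}\label{lem:del}
Let $(H,L)$ be a true SG.
\begin{enumerate}
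\item[(a)] Let $\{u,v\}$ be a private edge of a clique whose stratified edges all contain $v$. Deleting $\{u,v\}$ leaves a decomposable graph in which the other stratified edges are private.
\item[(b)] Let $H'$ be decomposable with $G_p\subseteq H'\subseteq H$, and suppose that the stratified edges belonging to $H'$ are private in $H'$. Then some true SG on $H'$ has its model contained in $\mathcal M(H,L)$. If $(H,L)$ is optimal and regular, then $H'=H$.
\item[(c)] An optimal regular SG exists. In any such SG, every edge as in (a) belongs to $G_p$. In particular, every stratified edge does.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

By the two lemmas, with probability tending to one the joint search selects a model of dimension $D$, while the graph-first search selects one of dimension $D_G$ for an optimal graph $G$. We measure the loss by $D_G/D$.

\section{Optimal graphs and optimal stratified graphs}

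Suppose first that $G_p$ is decomposable, so that $G=G_p$ is the only optimal graph. A \emph{matching} $\mu$ in a junction tree of $G$ is a set of disjoint pairs of adjacent cliques. Let $G^\mu$ be the graph obtained from $G$ by making $K\cup K'$ complete for each pair $\{K,K'\}\in\mu$.

\begin{theorem}\label{th:match}
Let $G=G_p$ be decomposable, and fix any junction tree of $G$. Every optimal regular SG has underlying graph $G^\mu$ for some matching $\mu$ in this tree. Each matched pair satisfies $\min(|K\setminus K'|,|K'\setminus K|)=1$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

This leads to the following \emph{matching search}, in which strata are always required to be regular.
\begin{enumerate}
\item Select the best decomposable graph without strata, and form a junction tree.
\item For each clique $K$, let $\lambda(K)$ be the maximum of $\log P_K$ over its strata.
\item For each adjacent pair satisfying the size condition of Theorem~\ref{th:match}, merge the two cliques and compute $\lambda(K\cup K')$ in the same way. Give the pair the weight
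\[
\lambda(K\cup K')-\lambda(K)-\lambda(K')+\log P_{K\cap K'}.
\]
\item Merge the pairs of a maximum-weight matching, and use the strata found in steps 2 and 3.
\end{enumerate}
There are at most $2d-1$ searches for strata. Each involves at most one node more than the largest clique, and a maximum-weight matching in a tree is found in linear time.

\begin{corollary}\label{cor:search}
If the data are drawn from $p$ and $G_p$ is decomposable, then with probability tending to one the matching search returns a maximizer of \eqref{eq:ML} over all regular SGs.
\end{corollary}
\begin{proof}
Merging a pair removes its separator and changes no other. Thus the admissible strata of a merged or unmatched clique do not depend on the rest of the matching. By \eqref{eq:ML}, the best log score for a matching is a constant plus its weight. By Lemma~\ref{lem:sel}, with probability tending to one step 1 returns $G_p$ and all global maximizers are optimal. Theorem~\ref{th:match} places them in the family searched.
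\end{proof}

The next theorem gives the exact cost of omitting the merges.

\begin{theorem}\label{th:rho}
Consider all positive distributions, on any number of variables, for which $G=G_p$ is decomposable and has separators of at most $\sigma$ nodes. The supremum of $D_G/D$ over these distributions is
\[
\rho(\sigma)=\begin{cases}1,&\sigma\leq2,\\[2pt] \dfrac{2^{\sigma+1}-2}{2^\sigma+3},&\sigma\geq3.\end{cases}
\]
\end{theorem}
\begin{proof}
See Appendix C for the upper bound and Section 5 for the lower bound.
\end{proof}

The values for $\sigma=3,4,5$ are $14/11$, $30/19$ and $62/35$, and they increase to $2$. Without decomposability there is no constant bound.

\begin{theorem}\label{th:general}
For every positive distribution on $d$ variables and every optimal graph $G$,
\[
D_G/D\leq \tfrac12d+\tfrac12\log_2d+5 .
\]
For every sufficiently large $d$ there is a positive distribution with a unique optimal graph $G$ and
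\[
D_G/D\geq \tfrac12d-2\log_2d-2 .
\]
\end{theorem}
\begin{proof}
See Appendix D for the upper bound and Section 5 for the lower bound.
\end{proof}

\section{Extremal examples}

The first example proves the lower bound in Theorem~\ref{th:rho}. Let $\sigma\geq3$. Take a set $Z$ of $\sigma-1$ nodes and a path $a_0,v_1,a_1,\ldots,v_n,a_n$, and put
\begin{equation}\label{eq:ex1}
\log p(x)=\text{const}+\sum_{i=1}^nx_{v_i}(1-x^Z)(x_{a_{i-1}}+x_{a_i}-1)-(x_{a_0}+x_{a_n})\sum_{z\in Z}x_z .
\end{equation}
The graph $G=G_p$ is decomposable. Its $2n$ cliques are the unions of $Z$ with the edges of the path, and its separators have $\sigma$ nodes. The private edges are the path edges and the edges from $Z$ to $a_0$ and $a_n$. On the latter, the second difference of $\log p$ is at most $-1$, so they admit no stratum. On a path edge it equals $1-x^Z$, which vanishes for exactly one outcome. Each clique therefore saves one parameter, and
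\[
D_G=c(G)-2n=2^\sigma-1+n(2^{\sigma+1}-2).
\]

Now merge the two cliques containing $v_i$, for every $i$. All edges at $v_i$ become private. Take $v_i$ as hub and use all strata that hold under $p$. The function \eqref{eq:g} is $(1-x^Z)(x_{a_{i-1}}+x_{a_i}-1)$. It takes three values, and each level set is connected under changes of one coordinate. There are thus three groups, and \eqref{eq:inc} gives
\[
D\leq2^\sigma-1+n(2^\sigma+3).
\]
Letting $n\to\infty$ shows that the supremum is at least $\rho(\sigma)$.

For $\sigma=3$ and $n=1$ there are five variables. The optimal graph lacks the edge $\{a_0,a_1\}$ and has 23 parameters, which its best strata reduce to 21. The complete graph carries a true SG with 18 parameters. So, with probability tending to one, the best graph and the best regular SG have different underlying graphs.

Four variables do not suffice for a loss. A decomposable graph then has $\sigma\leq2$. The only other graph is the four-cycle, on whose edges the second differences of $\log p$ are non-zero constants. By Lemma~\ref{lem:del}(c), an optimal regular SG has no strata in that case.

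The second example proves the lower bound in Theorem~\ref{th:general}. Let $U$ and $W$ be disjoint sets with $|U|=k\geq2$ and $|W|=k+1$, and let $S=U\cup W$. Add nodes $v_i,y_i$ for $i=1,\ldots,n$, and put
\begin{equation}\label{eq:ex2}
\log p(x)=\text{const}+\sum_{\{a,b\}\subseteq S}x_ax_b+\sum_{i=1}^n\Big(x_{v_i}x^U+x_{v_i}x_{y_i}+x_{y_i}\sum_{w\in W}x_w\Big).
\end{equation}
In $G_p$ the set $S$ is complete, and $u,v_i,y_i,w$ is a chordless cycle for all $u\in U$ and $w\in W$. For each $i$, a decomposable supergraph must therefore join $v_i$ to all of $W$ (type I) or join $y_i$ to all of $U$ (type II). Making one such choice for each $i$, and adding nothing else, gives a decomposable graph, which we call \emph{standard}.

The second difference of $\log p$ is at least $1$ on every edge of $G_p$ other than the edges $\{u,v_i\}$ with $u\in U$. In a standard graph the edges $\{u,v_i\}$ are private, and the added edges lie in separators. Hence a standard graph has a unique smallest true model, obtained by using all true strata on the edges $\{u,v_i\}$. The groups of the hub $v_i$ are the level sets of $(x^U,x_W)$ for type I and of $(x^U,x_{y_i})$ for type II. The set $S$ contributes $2^{2k+1}-1$ parameters, and each index $i$ contributes as in Table~\ref{tab:ex}.

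\begin{table}[htb]
\centering
\begin{tabular}{cccc}
\hline
Type & Cliques & Without strata & With strata\\
\hline
I & $S\cup\{v_i\}$, $W\cup\{v_i,y_i\}$ & $2^{2k+1}+2^{k+2}$ & $2^{k+2}+2^{k+2}$\\
II & $S\cup\{y_i\}$, $U\cup\{v_i,y_i\}$ & $2^{2k+1}+2^{k+1}$ & $2^{2k+1}+4$\\
\hline
\end{tabular}
\caption{Number of parameters contributed by one index $i$ in \eqref{eq:ex2}.}
\label{tab:ex}
\end{table}

The unique optimal graph $G$ uses type II throughout. In an optimal regular SG, Lemma~\ref{lem:del}(c) shows that only edges $\{u,v_i\}$ are stratified. Its graph contains a standard graph, and equals it by Lemma~\ref{lem:del}(b). By the table it uses type I throughout. Each search thus has a unique limiting model, and
\[
D=2^{2k+1}-1+n2^{k+3},\qquad D_G=2^{2k+1}-1+n(2^{2k+1}+4).
\]

Given a large $d$, take $k=\lceil2\log_2d\rceil$ and $n=\lfloor(d-2k-1)/2\rfloor$. If one node is left over, make its variable independent of the rest, which adds one to both dimensions. Since $4n^2\leq2^k$,
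\[
nD\leq n2^{2k+1}+n^22^{k+3}\leq(n+1)2^{2k+1}\leq D_G .
\]
As $n\geq d/2-2\log_2d-2$, the lower bound follows.

\section{Predictive classification with a learned structure}

Both searches eventually select true models. For a fixed distribution and a fixed test set, both predictive scores therefore converge to the true likelihood. The asymptotic equivalence of classifiers in Theorem 2 of \citet{NymanClass} thus survives the examples above. The difference between the searches becomes visible when many features each carry a little information about the class.

As in the experiments of that paper, we divide the features into components. An observation consists of $M$ independent components of $d$ variables each. Fix a positive non-uniform $p$ and $\tau>0$. In class $j\in\{1,2\}$ every component has law $p_j$, where
\[
p_1=p,\qquad p_2\propto p^{\,1+\tau/\sqrt m},
\]
and $m$ is the number of training observations per class. Put $J=\tau^2\operatorname{Var}_p(\log p(X))$. A structure is learned from the training data separately for each class and component. The marginal predictive classifier assigns a new observation to the class giving it the larger posterior predictive probability.

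Limits of the following type are familiar for known structures; see \citet{Pavlenko02}. We need a version in which the structure is learned.

\begin{theorem}\label{th:class}
Use the joint search, the graph-first search, or the search over graphs without strata. Suppose that the limiting model given for this search by Lemma~\ref{lem:sel} is unique and has dimension $\kappa$. If $m\to\infty$ and $M/m\to\beta\in(0,\infty)$, the probability of correctly classifying an observation from either class tends to
\[
\Phi\Big(\frac{J\sqrt\beta}{2\sqrt{J+2\kappa}}\Big),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{corollary}
For every $\varepsilon>0$ there are $p$, $\tau$ and $\beta$ for which the limiting success rate exceeds $1-\varepsilon$ under the joint search, and is below $1/2+\varepsilon$ under both the graph-first search and the search without strata.
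\end{corollary}
\begin{proof}
Take $p$ from \eqref{eq:ex2}, with $J=1$ and $\beta=\sqrt{DD_G}$. The argument of $\Phi$ is at least $(D_G/D)^{1/4}/\sqrt{12}$ for $\kappa=D$, and at most $(D/D_G)^{1/4}/\sqrt8$ for $\kappa\geq D_G$. The ratio $D_G/D$ can be made arbitrarily large.
\end{proof}

\section{Discussion}

The failure of the graph-first search is easy to miss in simulations. Suppose that $p$ is drawn from a density on the model of a regular decomposable SG $(H,L)$. Almost surely $G_p=H$ and every true model contains $\mathcal M(H,L)$, so nothing is lost. A loss occurs only when the conditional and context-specific independencies of the data cannot all be expressed by one decomposable SG. Decomposability is imposed for computational reasons, and real data need not respect it.

When the dependence graph is decomposable, the matching search recovers the global optimum without returning to the space of graphs. Otherwise, the second example shows that the triangulation should be chosen with the strata in view. Our results concern binary variables, exact independencies and large samples, and they are unaffected by the choice of the fixed equivalent sample size. They do not say how large the loss is on a particular dataset. An empirical study of the matching search and an extension to variables with unequal numbers of levels are left for future work.

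\appendix

\section*{Appendix A: proofs of Lemmas \ref{lem:sel} and \ref{lem:del}}

For an SG and a positive distribution $e$, define
\[
\Pi(e)(x)=\frac{\prod_Ce(x_{C\setminus\{v\}})\,e(x_v\mid l_C)}{\prod_Se(x_S)},
\]
where $v$ is the hub of $C$. The factor belonging to $C$ is a distribution of $X_C$. It agrees with $e$ on the two statistics $x_{C\setminus\{v\}}$ and $(l_C,x_v)$.

For a separator $S\subseteq C$, the outcome $x_S$ is a function of one of these statistics. Indeed, if $v\in S$, then no edge from $v$ to a node of $S$ is stratified, so $x_{S\setminus\{v\}}$ is constant on groups. The clique factors are therefore consistent. They are the clique marginals of the distribution $\Pi(e)$, which lies in $\mathcal M(H,L)$.

Every $r\in\mathcal M(H,L)$ satisfies $\Pi(r)=r$, so $\log r$ is a sum of functions of the statistics above. It follows that
\begin{equation}\label{eq:moment}
\sum_x\Pi(e)(x)f(x)=\sum_xe(x)f(x)\qquad\text{for all }f\in\mathcal F(H,L).
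\end{equation}
By Gibbs' inequality, $\Pi(e)$ maximizes $\sum_xe(x)\log r(x)$ over the model. Adding one observation in \eqref{eq:ML} shows also that the posterior predictive distribution is $\Pi(\tilde e)$, where $\tilde e(x)=(m(\{x\})+N2^{-d})/(m+N)$.

\begin{proof}[Proof of Lemma \ref{lem:sel}]
Let $e$ be the empirical distribution. If $t$ has $k$ level sets, Stirling's formula gives
\[
\log\Lambda(t)=m\sum_Ee(E)\log e(E)+m\log m-m+(N-k/2)\log m+O(1),
\]
uniformly for $e$ near $p$. By \eqref{eq:inc} and \eqref{eq:ML},
\[
\log P(\mathbf X\mid H,L)=m\sum_xe(x)\log\Pi(e)(x)-\tfrac12\dim(H,L)\log m+O(1).
\]
The sum is continuous in $e$. At $e=p$ it equals $\sum p\log p$ for a true SG and is strictly smaller for any other. There are finitely many SGs, so (a) follows. For a true SG,
\[
0\leq m\sum_xe(x)\log\frac{\Pi(e)(x)}{p_m(x)}\leq m\sum_xe(x)\log\frac{e(x)}{p_m(x)}=O_P(1).
\]
The term in $\log m$ therefore decides between true SGs of different dimensions, which proves (b).
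\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:del}]
(a) Let $C$ be the clique of $\{u,v\}$. A chordless cycle created by the deletion had $\{u,v\}$ as its only chord, so it is a four-cycle $u,a,v,b$. But the common neighbors $a$ and $b$ both lie in $C$ and are adjacent, a contradiction. A complete set of the new graph that contains another stratified edge $\{u',v\}$ of $C$ lies in $C\setminus\{u\}$. This set is complete, so the edge stays private. All other cliques remain complete, and their private edges stay private.

(b) Give each stratified edge $\{u,v\}$ that belongs to $H'$ the zero set of $\partial_u\partial_v\log p$ as its new stratum. This function depends only on the other nodes of the edge's clique in $H'$, because $G_p\subseteq H'$. Each clique of $H'$ lies in a clique of $H$, so the hub condition holds and we obtain a true SG $(H',L')$.

Every old constraint holds in $\mathcal F(H',L')$. Either its edge is absent from $H'$, or it is satisfied by $\log p$ and is therefore among the new constraints. If $(H,L)$ is optimal, the two linear spaces must coincide, and regularity then gives $H'=H$.

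(c) Take an optimal SG with the fewest edges. An edge $\{u,v\}$ violating regularity is not in $G_p$. It is stratified, since otherwise $x_ux_v\in\mathcal F(H,L)$. By (a) and (b) it could be deleted, a contradiction. Finally, in any optimal regular SG, deleting an edge as in (a) that lies outside $G_p$ would contradict the last assertion of (b).
\end{proof}

\section*{Appendix B: proof of Theorem \ref{th:match}}

Suppose that some edges of a junction tree are contracted, and that each contracted subtree is replaced by the union of its cliques. The sets containing a given node still form a subtree, and the remaining tree edges keep their separators. Each separator is a proper subset of both adjacent sets, so none of the new sets contains another. The result is a junction tree of a decomposable supergraph.

Let $(H,L)$ be optimal and regular. Its stratified edges belong to $G$ by Lemma~\ref{lem:del}(c). Mark each edge of the given junction tree whose separator contains a stratified edge, and let $H'$ be the graph obtained by contracting the marked edges.

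If a clique $K$ of $G$ contains a stratified edge, then $K$ lies in exactly one clique of $H$, namely the clique of that edge. The two ends of a marked tree edge therefore lie in the same unique clique of $H$. It follows that the union of each contracted subtree is complete in $H$, so $G\subseteq H'\subseteq H$. No separator of $H'$ contains a stratified edge, and Lemma~\ref{lem:del}(b) gives $H=H'$.

Consider a contracted subtree with at least two cliques and with union $C$. Let $\nu$ be the number of subsets of $C$, including the empty set, that lie in a clique of the subtree. Thus $\nu=\sum_K2^{|K|}-\sum_S2^{|S|}$, with sums over its cliques and separators. Undo this contraction and discard the strata of $C$. The restored separators lie in $C$, so all other stratified edges remain private and the result is a true SG. By \eqref{eq:dim}, the dimension has increased by
\begin{equation}\label{eq:undo}
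(\nu-2^{|C|})+(2^{|C|-1}-q_C)=\nu-2^{|C|-1}-q_C .
\end{equation}
Optimality implies $\nu>2^{|C|-1}$. In particular, more than half of the subsets of $C$ are complete in $G$.

Suppose that the subtree contains a path $K_1,K_2,K_3$. Choose
\[
a\in K_1\setminus K_2,\qquad a'\in K_2\setminus K_1,\qquad b\in K_3\setminus K_2,\qquad b'\in K_2\setminus K_3 .
\]
By the junction tree property, $\{a',a\}$, $\{a,b\}$ and $\{b,b'\}$ are non-edges of $G$. The four nodes are distinct, except that possibly $a'=b'$. If $a'=b'$, only 4 of the 8 subsets of $\{a,a',b\}$ avoid these pairs. Otherwise, only 8 of the 16 subsets of $\{a',a,b,b'\}$ do. In either case at most half of the subsets of $C$ are complete, a contradiction.

Hence the marked edges form a matching. For a matched pair, put $i=|K\setminus K'|$ and $j=|K'\setminus K|$. Then $\nu/2^{|C|}=1-(1-2^{-i})(1-2^{-j})$, which is at most $7/16$ if $i,j\geq2$. Therefore $\min(i,j)=1$. \qed

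\section*{Appendix C: proof of the upper bound in Theorem \ref{th:rho}}

Take an optimal regular SG $(H,L)$ and the matching from Appendix B. For a matched pair write
\[
S=K\cap K',\quad A=K\setminus S,\quad B=K'\setminus S,\quad C=K\cup K',\quad s=|S|,\quad q=q_C .
\]
The separator $S$ contains a stratified edge, so $s\geq2$ and the hub $v$ of $C$ lies in $S$. As $\min(|A|,|B|)=1$, the increase \eqref{eq:undo} equals $2^s-q$.

After undoing the merge, we recover some parameters as follows. If some edge $\{a,v\}$ with $a\in A$ was stratified, choose one. It is private in $G$, since it lies neither in $S$ nor in another clique of $H$. Give it the zero set of $\partial_a\partial_v\log p$ as its stratum in $K$. This set is non-empty, and each of its outcomes saves one parameter. Do the same for one stratified edge $\{b,v\}$ with $b\in B$, if there is any. Let $t$ be the total saving in $K$ and $K'$. Treating all pairs in this way gives
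\begin{equation}\label{eq:gain}
D_G\leq D+\sum_{\text{pairs}}(2^s-q-t).
\end{equation}

Let $g$ be the function \eqref{eq:g} formed from $\log p$. It is constant on groups. No edge of $G$ joins $A$ to $B$, so
\[
g=g_1(z,x_A)+g_2(z,x_B),\qquad z=x_{S\setminus\{v\}} .
\]
For each stratified edge $\{u,v\}$ of $C$ we have $\partial_ug=\partial_u\partial_v\log p\not\equiv0$, by Lemma~\ref{lem:del}(c). In particular $q\geq2$. There are three cases.

\emph{No stratified edge of $C$ meets $A\cup B$.} Then $(x_A,x_B)$ is constant on groups, and it takes at least four values. For one of these values $g$ is not constant in $z$. Hence $q\geq5$.

\emph{The stratified edges of $C$ meet exactly one of the two sets, say $A$.} Then $t\geq1$ and $x_B$ is constant on groups. The function $\partial_ag$ is not identically zero and does not depend on $x_B$. Each value of $x_B$ thus accounts for at least two groups, and $q\geq4$.

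\emph{They meet both $A$ and $B$.} Then $t\geq2$. Suppose that $q=2$, so that $g$ takes at most two values. If $g_1(z,\cdot)$ and $g_2(z,\cdot)$ were both non-constant for some $z$, their sum would take at least three values. So for each of the $2^{s-1}$ values of $z$ one of them is constant, and an outcome extending $z$ lies in the corresponding new stratum. Hence $t\geq2^{s-1}$.

In all cases, either $q\geq3$ and $q+t\geq5$, or $q=2$ and $t\geq2^{s-1}$. For $s=2$ the term in \eqref{eq:gain} is therefore at most zero.

Let $s\geq3$, and root the contracted tree. The set $R_C$ is a proper subset of $K$ or of $K'$, so $|R_C|\leq|C|-2$. By \eqref{eq:inc}, $\delta_C\geq2^{|C|-2}+q\geq2^s+q$. Consequently
\[
\frac{2^s-q-t}{\delta_C}\leq\max\Big\{\frac{2^s-5}{2^s+3},\ \frac{2^{s-1}-2}{2^s+2}\Big\}=\frac{2^s-5}{2^s+3}=\rho(s)-1 .
\]
For $s=3$ the two fractions are $3/11$ and $1/5$, and for $s\geq4$ only the first exceeds $1/2$. Since $\rho$ is non-decreasing and the positive numbers $\delta_C$ sum to $D$, \eqref{eq:gain} gives $D_G\leq\rho(\sigma)D$. \qed

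\section*{Appendix D: proof of the upper bound in Theorem \ref{th:general}}

Let $(H,L)$ be optimal and regular. Since $G$ is an optimal graph, $D_G\leq c(G)\leq c(H)$. If no edge is stratified, then $c(H)=D$ and we are done.

Otherwise, let $H_0$ be $H$ without its stratified edges. It is decomposable by repeated use of the deletion argument in Lemma~\ref{lem:del}(a). The monomials $x^A$ with $A$ complete in $H_0$ lie in $\mathcal F(H,L)$, which has dimension $D+1$. By Lemma~\ref{lem:del}(c), $\log p$ is not in their span. Therefore
\begin{equation}\label{eq:H0}
H_0\text{ has at most }D\text{ complete sets, counting the empty set.}
\end{equation}

Define $s\geq1$ by $2^s\leq D<2^{s+1}$. Complete sets of $H_0$ have at most $s$ nodes. A clique of $H$ without its hub is complete in $H_0$, so cliques of $H$ have at most $s+1$ nodes. A perfect elimination ordering then gives $c(H)\leq d2^s$. If no clique has $s+1$ nodes, it gives $c(H)\leq d2^{s-1}\leq dD/2$, and we are done. We may thus root a junction tree of $H$ at a clique with $s+1$ nodes.

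For a node $u$, let $C(u)$ be the clique containing $u$ that is closest to the root. Call $u$ \emph{single} if $C(u)\setminus R_{C(u)}=\{u\}$. In that case write $R_u,\gamma_u,\delta_u$ for the quantities belonging to $C(u)$. Then $\gamma_u=2^{|R_u|}$, and every stratified edge of $C(u)$ contains $u$. All remaining cliques, including the root, have $|R_C|\leq|C|-2$ and hence $\gamma_C\leq3\delta_C$.

Call a single node \emph{heavy} if $|R_u|=s$. Heavy nodes have $\gamma_u=2^s\leq D$, and other single nodes have $\gamma_u\leq D/2$. We distinguish three kinds of heavy node.

\emph{Inner nodes} are heavy nodes that lie in more than one clique. For each inner $u$, choose a child $C'$ of $C(u)$ that contains $u$, and a \emph{partner} node in $C'\setminus R_{C'}$. Different inner nodes have different partners, and no partner lies in the root. The $2^{|R_{C'}|-1}$ subsets of $R_{C'}$ that contain $u$ are complete in $H_0$. The clique closest to the root that contains such a subset is $C(u)$, so different $u$ give disjoint families of subsets. By \eqref{eq:H0}, $\sum_u2^{|R_{C'}|}\leq2D$. Hence the sum of $\gamma_w$ over all single partners $w$ is at most $2D$.

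Any other heavy node $u$ lies in just one clique. By Lemma~\ref{lem:del}(c), its neighborhood in $G_p$ is exactly $R_u$.

\emph{Good nodes} are those of them for which $R_u$ is complete in $G$. Such a node has no further neighbors in $G$. Otherwise, deleting the extra edges would make $u$ simplicial and leave a smaller decomposable supergraph of $G_p$. Thus $C(u)$ is the only clique of $G$ containing $u$, and its strata can be copied to $G$, where they save $\gamma_u-\delta_u$ parameters. Doing so for all good nodes gives
\begin{equation}\label{eq:charge}
D_G\leq c(H)-\sum_{u\text{ good}}(\gamma_u-\delta_u)\leq3D+2D+\sum_{u\in Q}\gamma_u ,
\end{equation}
where $Q$ is the set of single nodes that are neither good nor partners. The term $3D$ covers the cliques with $|R_C|\leq|C|-2$ together with the terms $\delta_u$ of the good nodes.

\emph{Bad nodes} are the remaining heavy nodes. Let $T$ be the set of bad nodes with a given neighborhood $R$. Two nodes of $R$ are non-adjacent in $G$. As $G$ has no chordless four-cycle, $T$ together with either of them is complete in $G$. Hence $2^{|T|}\leq c(G)\leq d2^s$, that is, $|T|\leq s+\log_2d$.

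Suppose that there are $b$ bad nodes, with $j\geq1$ different neighborhoods. These neighborhoods are different cliques of $H_0$, each of size $s$. Root a junction tree of $H_0$ at one of them. Each of the others adds at least $2^{s-1}$ complete sets, so \eqref{eq:H0} gives $D\geq(j+1)2^{s-1}$. Therefore
\[
b\Big(2^s-\frac D2\Big)\leq(s+\log_2d)\,j\Big(\frac2{j+1}-\frac12\Big)D\leq(s+\log_2d)\frac D2 .
\]
The final bound also holds if $b=0$.

Let $i$ be the number of inner nodes. The set $Q$ excludes the $s+1$ nodes of the root and the $i$ partners. Allow $D/2$ for each member of $Q$, and add the excess for the inner and the bad nodes:
\[
\sum_{u\in Q}\gamma_u\leq(d-s-1-i)\frac D2+i\,\frac D2+b\Big(2^s-\frac D2\Big)\leq(d+\log_2d)\frac D2 .
\]
Substitution in \eqref{eq:charge} completes the proof. \qed

\section*{Appendix E: proof of Theorem \ref{th:class}}

Each space $\mathcal F(H,L)$ is linear and contains the constants. Hence $p_2$ belongs to the same models as $p$, and Lemma~\ref{lem:sel} applies to both classes and to each stage of the search. Consider one component. Let $e_j$ be its empirical distribution in class $j$, let $\tilde p_j$ be the predictive distribution under the selected structure, and put $\ell_j=\sqrt m\log(\tilde p_j/p_j)$.

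If $e_j$ is close to $p$, the selected model is true by Lemma~\ref{lem:sel}(a). Its map $\Pi$ is smooth and fixes $p_j$, so $\|\ell_j\|=O(1+\sqrt m\|e_j-p_j\|)$. The complementary event has exponentially small probability, and on it $\|\ell_j\|=O(\sqrt m\log m)$. Thus every moment of $\ell_j$ is bounded in $m$.

With probability tending to one the selected model is the limiting one, with linear space $\mathcal F$. Since $\log\Pi(e)\in\mathcal F$, differentiating \eqref{eq:moment} shows that the derivative of $\log\Pi$ at $p$ in direction $h$ is the $L^2(p)$-projection of $h/p$ onto $\mathcal F$. By the multinomial central limit theorem, $\ell_j$ converges in law to a standard Gaussian vector in the $\kappa$-dimensional subspace $\{f\in\mathcal F:E_pf=0\}$ of $L^2(p)$. The moment bounds now give
\[
E\ell_j(x)\to0,\qquad \sum_xp(x)E\ell_j(x)^2\to\kappa .
\]
Expand the identity $\sum_xp_j(x)\exp(\ell_j(x)/\sqrt m)=1$ to second order. The exponentials are bounded, so the expected remainder is $O(m^{-3/2})$. This gives $\sqrt m\sum_xp_j(x)E\ell_j(x)\to-\kappa/2$. The limit is unchanged if the weights $p_j$ are replaced by those of the other class, because $\sqrt m(p_1-p_2)$ is bounded and $E\ell_j\to0$.

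Let $X\sim p_1$ be this component of a new observation, and let $Y=\log(\tilde p_1(X)/\tilde p_2(X))$. Then
\[
\sqrt m\,Y=h_m(X)+\ell_1(X)-\ell_2(X),\qquad h_m=\sqrt m\log(p_1/p_2).
\]
Expanding the normalizing constant of $p_2$ shows that $h_m$ is bounded, $\sqrt m\,E_ph_m\to J/2$ and $E_ph_m^2\to J$. As $X$, $\ell_1$ and $\ell_2$ are independent,
\[
mEY\to J/2,\qquad mEY^2\to J+2\kappa,\qquad m^2EY^4=O(1).
\]
The log ratio of the two predictive scores is a sum of $M$ independent copies of $Y$. By Lyapunov's theorem it converges to a normal law with mean $\beta J/2$ and variance $\beta(J+2\kappa)$. For an observation from class 2, the same argument gives mean $-\beta J/2$ and the same variance. The stated success rate follows. \qed

\end{document}
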